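\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{openproblem}{Open Problem}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Err}{\mathrm{Err}}

\title{Multiclass Sample Compression Rates Have a Gap Below $\log m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compression rate of a hypothesis class is the smallest size to which all its realizable samples of length $m$ can be compressed. Learnable binary classes have bounded rate, while learnable multiclass classes can have rate $\Theta(\log m)$. We study what lies in between. Our main result is a dichotomy for every class: either the rate is at least $\log_2m-2\log_2\log_2m-8$ for all $m$, or it is $O(\log m/\log\log m)$. The leading constant in the threshold is sharp. We also show that the second case contains a continuum of unbounded rates, already at DS dimension one. Below $(\log m)^{1/(3\log\log\log m)}$, we determine all possible rates up to constant factors.
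\end{abstract}

\section{Introduction}

A sample compression scheme represents a labeled sample by a few of its own examples and a short bit string, from which all the labels can be recovered \cite{LW86}. For a hypothesis class $\cH$, let $k_\cH(m)$ be the smallest size that suffices for all realizable samples of length at most $m$. We call this function the \emph{compression rate} of $\cH$. Throughout, $\log$ is to base $2$.

For learnable binary classes, the rate does not grow with $m$. Moran and Yehudayoff \cite{MY16} bounded it by $2^{O(d)}$ at VC dimension $d$, and this was recently improved to $O(d^2\log^2d)$ \cite{CGJ26}. For multiclass classes, David, Moran and Yehudayoff \cite{DMY16} proved a dichotomy in the spirit of the Sauer--Shelah lemma: any nontrivial amount of compression can be boosted to roughly logarithmic size. Pabbaraju \cite{Pab24} then showed that bounded size is out of reach, by giving a class of DS dimension $1$ that requires size $(\log m)^{1-o(1)}$. The worst rate at DS dimension $d$ is now known to be $\Theta(d\log m)$ \cite{Pab26a,Pab26b}.

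These results identify the two extremes for learnable classes, and they raise the question of what an individual class can do. Which functions are compression rates? If a class has no bounded compression scheme, must it pay the full $\log m$? To our knowledge, no unbounded sublogarithmic rate had been exhibited, and no range of such rates had been excluded.

Our main result is a second dichotomy, which takes place among the learnable classes.

\begin{theorem}[Gap]\label{thm:gap}
Every hypothesis class $\cH$, over any label space, satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] $k_\cH(m)\ge \log m-2\log\log m-8$ for every $m\ge2$.
\item[(b)] $\cH$ has a sample compression scheme of size $O(\log m/\log\log m)$.
\end{enumerate}
\end{theorem}

Thus, beating the threshold in (a) at a \emph{single} sample size gives an unbounded asymptotic saving over boosting. No class has rate $0.99\log m$, or $\Theta(\log m/\log^*m)$, or $\Theta(\log m/\sqrt{\log\log m})$. The theorem also strengthens lower bounds automatically. A lower bound of $\omega(\log m/\log\log m)$ along any sequence of sample sizes implies a lower bound of $(1-o(1))\log m$ at all sample sizes, for the same class.

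One might now expect that (b) can be improved to bounded size. This is far from true. Call $\varphi:[1,\infty)\to[1,\infty)$ \emph{admissible} if $\varphi(x)$ is nondecreasing and $\varphi(x)/x$ is nonincreasing.

\begin{theorem}[Classification of slow rates]\label{thm:slow}\leavevmode
\begin{enumerate}
\item[(1)] If $\cH$ has finite DS dimension, then $1+k_\cH(m)=\Theta(\varphi(\log m))$ for some admissible $\varphi$.
\item[(2)] If $\varphi$ is admissible and $\varphi(x)\le x^{1/(3\log\log x)}$ for all large $x$, then some class $\cH$ of DS dimension $1$ has $k_\cH(m)=\Theta(\varphi(\log m))$.
\end{enumerate}
\end{theorem}

For example, $\log^*m$, $2^{\sqrt{\log\log m}}$, and $(\log\log m)^c$ for every real $c>0$ are all compression rates up to constant factors. There are also infinitely many different rates that are polynomially related to $\log m$.

\begin{theorem}[Polylogarithmic rates]\label{thm:poly}
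For every integer $r\ge2$, there is a class $\cH_r$ of DS dimension $1$ with
\[
\Omega_r\Big(\big(\log m/\log\log m\big)^{1/(r-1)}\Big)\le k_{\cH_r}(m)\le\Big\lceil(\log(m+1))^{1/\lfloor r/2\rfloor}\Big\rceil .
\]
Moreover, $k_{\cH_2}(m)=\log m+O(\log\log m)$, so the leading constant in Theorem~\ref{thm:gap}(a) is sharp.
\end{theorem}

We prove Theorem~\ref{thm:gap} in Section~\ref{sec:gap} and give the constructions in Section~\ref{sec:hats}. We do not determine the exact width of the gap; Section~\ref{sec:discussion} describes what remains open.

\section{Preliminaries and Background}

\subsection{Hypothesis Classes and DS Dimension}

A hypothesis class is a set $\cH\subseteq\cY^\cX$. An \emph{example} is an element of $\cX\times\cY$, and a \emph{sample} is a finite sequence of examples. A sample is \emph{realizable} if some $h\in\cH$ has $h(x)=y$ for each of its examples $(x,y)$.

\begin{definition}[DS dimension \cite{DS14}]
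A sequence $(x_1,\dots,x_d)$ is DS-shattered if $\cH$ realizes on it a finite nonempty set $P\subseteq\cY^d$ of patterns with the following property: for every $p\in P$ and $i\in[d]$, some member of $P$ differs from $p$ exactly in coordinate $i$. The DS dimension is the supremum of the lengths of DS-shattered sequences.
\end{definition}

A class is PAC learnable exactly when its DS dimension is finite \cite{BCD22}.

\subsection{Sample Compression Schemes}

We use the conventions of \cite{AHHM21,Pab24}.

\begin{definition}[Compression rate]
A compression scheme is a pair of maps $(\kappa,\rho)$. The compressor $\kappa$ maps a sample $S$ to a pair $(S',b)$, where $S'$ is a sequence of examples that occur in $S$ and $b$ is a bit string. The reconstructor $\rho$ maps such pairs to functions $\cX\to\cY$. The size of the scheme on $S$ is $\max(|S'|,|b|)$, and the scheme is correct on $S$ if $\rho(\kappa(S))$ agrees with every example of $S$. The rate $k_\cH(m)$ is the least $k$ such that some scheme is correct, with size at most $k$, on every realizable sample of length at most $m$.
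\end{definition}

This definition allows a different scheme for each $m$, which only strengthens lower bounds. The upper bounds in Theorems~\ref{thm:gap}, \ref{thm:slow}(2) and \ref{thm:poly} are each attained by one scheme for all $m$.

\subsection{Oriented Graphs}

An \emph{oriented graph} is a finite digraph with no loops and at most one arc between any two vertices. All cycles below are directed. We write $N^+(v)$ for the out-neighborhood of $v$, and $D[G]$ for the subgraph of $D$ induced on a vertex set $G$.

\begin{definition}
Let $\gamma(D)$ be the least size of a vertex set with no common out-neighbor in $D$. We call $D$ \emph{$k$-closed} if $\gamma(D)>k$.
\end{definition}

The empty graph has $\gamma=0$. For every vertex $v$,
\begin{equation}\label{eq:greedy}
\gamma(D)\le1+\gamma(D[N^+(v)]).
\end{equation}
We need the following form of Erd\H{o}s's random construction \cite{Erd63}.

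\begin{lemma}\label{lem:tournament}
Let $g\ge2$ and $1\le s\le\log g-2\log\log g-7$ be integers. There is a tournament on $[g]$ in which every $s$ vertices have at least $32\log^2g$ common out-neighbors.
\end{lemma}
\begin{proof}
In a uniformly random tournament, the number of common out-neighbors of an $s$-set is binomial with mean $(g-s)2^{-s}\ge g2^{-s-1}\ge64\log^2g$. By the Chernoff bound, it is below half its mean with probability at most $e^{-8\log^2g}$. There are at most $g^s\le2^{\log^2g}$ such sets.
\end{proof}

\section{The Gap via a Local-to-Global Principle}\label{sec:gap}

Suppose that samples of one fixed length $g$ compress to $s$ examples, where $s$ is a little below $\log g$. We compress a long sample $S$ by retaining a short sequence $K$, running the fixed reconstructor on $s$-tuples from $K$, and taking a vote. Minimax duality and voting are familiar from \cite{MY16,DMY16}. Here the voters reuse the examples in $K$, and the task is to show that $K$ can be much shorter than $\log m$.

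In the following proposition, $\Err(\sigma,\beta)$ stands for the set of examples mislabeled by the hypothesis reconstructed from the tuple $\sigma$ and the side information $\beta$.

\begin{proposition}[Local to global]\label{prop:main}
Let $g,s$ be as in Lemma~\ref{lem:tournament}. There are $C,m_0$, depending only on $g$, such that the following holds for $m\ge m_0$ and $t=\lceil C\ln m/\ln\ln m\rceil$.

Let $S,\cB$ be nonempty sets with $|S|\le m$ and $|\cB|\le2^{2\log^2g}$, and let $\Err(\sigma,\beta)\subseteq S$ be given for all $\sigma\in S^s$ and $\beta\in\cB$. Assume:
\begin{enumerate}
\item[(L)] For every $(z_1,\dots,z_g)\in S^g$, there are distinct $a_1,\dots,a_s\in[g]$ and $\beta\in\cB$ such that $\Err((z_{a_1},\dots,z_{a_s}),\beta)$ contains none of $z_1,\dots,z_g$.
\end{enumerate}
Then there are $K\in S^{3t}$ and a distribution $\pi$ on pairs $(\sigma,\beta)$, where all entries of $\sigma$ occur in $K$, such that
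\[
\Pr_{(\sigma,\beta)\sim\pi}[z\in\Err(\sigma,\beta)]\le1/3\qquad\text{for every }z\in S.
\]
\end{proposition}

The idea of the proof is as follows. If the conclusion fails, then every $K$ is defeated by a random example $Z$. Since $Z$ carries at most $\log m$ bits, it depends only weakly on each entry of $K$. A fixed point argument gives $Z$ the same distribution as those entries, and this turns the relation ``is defeated by'' into a quasirandom weighted digraph. Inside this digraph we find a copy of the tournament of Lemma~\ref{lem:tournament} that violates (L).

We first fix the constants. Choose $\varepsilon=\varepsilon(g)>0$ so small that the increasing sequence
\[
\varepsilon_0=0,\qquad \varepsilon_i=\varepsilon+\sqrt{2\varepsilon_{i-1}}
\]
has $\varepsilon_{g^2}\le1/4$. Put
\[
C=16g^2/\varepsilon,\qquad J=\frac{\ln m}{t}\le\frac{\ln\ln m}{C},\qquad M=t^{1/(4g^2)}.
\]
Throughout the proof, $m$ is large in terms of $g$. Each $o(1)$ is bounded by a function of $g$ and $m$ alone that tends to $0$ as $m\to\infty$. In the next two subsections we assume that (L) holds and the conclusion fails, and derive a contradiction.

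\subsection{From Failure to a Quasirandom Kernel}

\begin{lemma}\label{lem:kernel}
There are a finite probability space $\Omega$, a map $z:\Omega\to S$, and a function $U:\Omega^2\to[0,\infty)$ with the following properties, where $\theta,\theta',\theta_1,\dots,\theta_s$ are independent draws from $\Omega$.
\begin{enumerate}
\item[(i)] $\E\,U(\theta,\theta')=1$ and $\E[U(\theta,\theta')\ln U(\theta,\theta')]\le J$.
\item[(ii)] $|\E[(U(\theta,\theta')-1)f(\theta)f'(\theta')]|\le t^{-1/2}$ for all $f,f':\Omega\to[0,1]$.
\item[(iii)] For each $\beta\in\cB$, the function
\[
R_\beta(\theta_1,\dots,\theta_s)=\E_\theta\Big[\ind\big[z(\theta)\notin\Err((z(\theta_1),\dots,z(\theta_s)),\beta)\big]\prod_{i=1}^sU(\theta_i,\theta)\Big]
\]
satisfies $\Pr[R_\beta>3/4]\le12s\sqrt{J/t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A stationary distribution.} By the minimax theorem, each $K\in S^{3t}$ has a distribution $\nu_K$ on $S$ such that
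\begin{equation}\label{eq:defeat}
\nu_K(\Err(\sigma,\beta))\ge1/3\quad\text{for all $\beta$ and all $\sigma$ with entries in $K$.}
\end{equation}
Choose $\nu_K$ to depend only on the set of entries of $K$. The map $\mu\mapsto\E_{K\sim\mu^{3t}}\nu_K$ is a continuous self-map of the simplex of distributions on $S$. By Brouwer's theorem it has a fixed point $\mu$. Draw $K=(X_1,\dots,X_{3t})\sim\mu^{3t}$ and then $Z\sim\nu_K$. Then $Z\sim\mu$, and the joint law is invariant under permutations of the $X_i$.

\emph{Conditioning away correlations.} This step is the correlation rounding argument of \cite{BRS11,RT12}. Measuring mutual information in nats, put
\[
c_j=I(X_{j+1};Z,X_1,\dots,X_j)=I(X_{3t};Z,X_1,\dots,X_j),\qquad0\le j<3t.
\]
The second expression shows that $c_j$ is nondecreasing. Since the $X_i$ are independent, the chain rule gives $\sum_jc_j=I(K;Z)\le\ln m$. Hence $c_{2t}\le J$. As $s\le t$, telescoping gives $\sum_{j<t}(c_{j+s}-c_j)\le sJ$. Fix $j<t$ with $c_{j+s}-c_j\le sJ/t$, and let $\Theta=(Z,X_1,\dots,X_j)$.

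Let $\Omega$ be the support of $\Theta$, with its law $\omega$. Let $z(\theta)$ be the first coordinate of $\theta$, so that $z(\theta)\sim\mu$ when $\theta\sim\omega$. For $x$ in the support of $\mu$, define
\[
W(x,\theta)=\frac{\Pr[X_{j+1}=x\mid\Theta=\theta]}{\mu(x)},\qquad\text{and let}\qquad U(\theta,\theta')=W(z(\theta),\theta').
\]
Then $\E U=1$ and $\E[U\ln U]=c_j\le J$, proving (i).

For (ii), let $\bar f(x)=\E[f(\theta)\mid z(\theta)=x]$. The expectation in (ii) equals $\operatorname{Cov}(\bar f(X_{j+1}),f'(\Theta))$. By symmetry this is
\[
\operatorname{Cov}\Big(\frac1t\sum_{i=1}^t\bar f(X_{j+i}),\,f'(\Theta)\Big).
\]
The two variances are at most $1/t$ and $1$, so (ii) follows from Cauchy--Schwarz.

For (iii), let $P$ be the law of $((X_{j+1},\dots,X_{j+s}),\Theta)$, and let
\[
P'(\sigma,\theta)=\omega(\theta)\prod_{i=1}^s\mu(\sigma_i)W(\sigma_i,\theta).
\]
Thus $P'$ is obtained from $P$ by making the $s$ examples conditionally independent given $\Theta$. By the chain rule,
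\[
\mathrm{KL}(P\,\|\,P')=\sum_{i=1}^sI(X_{j+i};X_{j+1},\dots,X_{j+i-1}\mid\Theta)=\sum_{i=1}^s(c_{j+i-1}-c_j)\le s^2J/t.
\]
By Pinsker's inequality, $P$ and $P'$ are within total variation distance $s\sqrt{J/t}$.

The function $R_\beta$ depends only on $\sigma=(z(\theta_1),\dots,z(\theta_s))$, which has law $\mu^s$. Let $q=\Pr[R_\beta>3/4]$, and consider the event
\[
\{(\sigma,\theta):R_\beta(\sigma)>3/4,\ z(\theta)\notin\Err(\sigma,\beta)\}.
\]
Its $P'$-probability is $\E[R_\beta\ind[R_\beta>3/4]]\ge3q/4$. By \eqref{eq:defeat}, its $P$-probability is at most $2q/3$. Therefore $q/12\le s\sqrt{J/t}$.
\end{proof}

\subsection{Counting Tournaments}

Truncate the kernel by setting $\widetilde U=U\ind[U\le M]$. Since $u\ln u\ge-1$ for $u\ge0$, and $\ln t\ge\frac12\ln\ln m$, Lemma~\ref{lem:kernel}(i) gives
\begin{equation}\label{eq:trunc}
1-\E\widetilde U\le\frac{J+1}{\ln M}\le\frac{8g^2}{C}+o(1)\le\varepsilon.
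\end{equation}
For an oriented graph $F$, draw an independent $\theta_a\in\Omega$ for each vertex $a$, and put
\[
\tau(F)=\E\prod_{(a,b)\in F}\widetilde U(\theta_a,\theta_b),
\]
where the product is over the arcs of $F$.

We will repeatedly delete arcs from such products. Let $\Psi$ be a product of at most $g^2$ factors $\widetilde U(\cdot,\cdot)$ and any number of indicator functions. Suppose that no single factor involves both $\theta_a$ and $\theta_b$. After all other variables are fixed, $\Psi=M^{g^2}f(\theta_a)f'(\theta_b)$ for some $[0,1]$-valued $f,f'$. Since $M^{g^2}=t^{1/4}$, Lemma~\ref{lem:kernel}(ii) gives
\begin{equation}\label{eq:delete}
\E[\widetilde U(\theta_a,\theta_b)\Psi]\le\E[U(\theta_a,\theta_b)\Psi]=\E\Psi+o(1).
\end{equation}

Truncation need not preserve quasirandomness, so a lower bound on $\tau$ takes an additional step. We use a second moment argument similar to the densification method of Conlon, Fox and Zhao \cite{CFZ15}.

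\begin{lemma}\label{lem:count}
Every oriented graph $F$ with at most $g^2$ arcs has $\tau(F)\le1+o(1)$. Every oriented graph $F$ on $[g]$ has $\tau(F)\ge3/4-o(1)$.
\end{lemma}
\begin{proof}
For the upper bound, delete the arcs one at a time using \eqref{eq:delete}. This is allowed because no two arcs have the same pair of endpoints.

For the lower bound, we show by induction that $\tau(F)\ge1-\varepsilon_i-o(1)$ if $F$ has $i$ arcs. The case $i=0$ is trivial. Otherwise, let $F^-$ be $F$ with one arc $(a,b)$ removed, and let
\[
\Phi(\theta_a,\theta_b)=\E\Big[\prod_{(c,d)\in F^-}\widetilde U(\theta_c,\theta_d)\;\Big|\;\theta_a,\theta_b\Big].
\]
Then $\E\Phi=\tau(F^-)$. Also $\E\Phi^2=\tau(F')$, where $F'$ consists of two copies of $F^-$ glued at $a$ and $b$. This is an oriented graph with at most $g^2$ arcs, none of them between $a$ and $b$. The upper bound and the induction hypothesis give
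\[
\E(\Phi-1)^2\le2\varepsilon_{i-1}+o(1).
\]
Write $U$ and $\widetilde U$ for their values at $(\theta_a,\theta_b)$. Applying the equality in \eqref{eq:delete} to the products over $F^-$ and $F'$ shows that $\E[U(\Phi-1)^2]=\E(\Phi-1)^2+o(1)$. By \eqref{eq:trunc}, Cauchy--Schwarz and $\E U=1$,
\[
\tau(F)=\E[\widetilde U\Phi]\ge\E\widetilde U-\E[U|\Phi-1|]\ge1-\varepsilon-\sqrt{\E[U(\Phi-1)^2]}\ge1-\varepsilon_i-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $T$ be the tournament of Lemma~\ref{lem:tournament}, and put $n=\lceil32\log^2g\rceil$. Fix $\beta\in\cB$ and a tuple $A=(a_1,\dots,a_s)$ of distinct vertices. Choose a set $N$ of exactly $n$ common out-neighbors of $A$. Writing $\sigma=(z(\theta_{a_1}),\dots,z(\theta_{a_s}))$, define
\[
\tau_{A,\beta}=\E\Big[\prod_{(c,d)\in T}\widetilde U(\theta_c,\theta_d)\prod_{b\in N}\ind[z(\theta_b)\notin\Err(\sigma,\beta)]\Big].
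\]
Applying (L) to $(z(\theta_1),\dots,z(\theta_g))$ shows that $\tau(T)\le\sum_{A,\beta}\tau_{A,\beta}$.

To bound $\tau_{A,\beta}$, keep the arcs inside $A$ and the arcs from $A$ to $N$. The indicator for $b$ involves only the vertices in $A\cup\{b\}$, and every arc within that set has been kept. Hence all the other arcs can be deleted by \eqref{eq:delete}.

In the remaining expectation, integrating out each $\theta_b$ with $b\in N$ contributes a factor of at most $R_\beta(\theta_{a_1},\dots,\theta_{a_s})$. So the event $R_\beta\le3/4$ contributes at most $(3/4)^n\tau(T[A])$. On the complementary event, we bound the integrand by $M^{g^2}=t^{1/4}$ and use Lemma~\ref{lem:kernel}(iii). Since $J=O(\ln t)$, we obtain
\[
\tau_{A,\beta}\le(3/4)^n\tau(T[A])+12s\sqrt J\,t^{-1/4}+o(1)\le(3/4)^n+o(1).
\]
There are at most $g^s|\cB|\le2^{3\log^2g}$ pairs $(A,\beta)$, and $(3/4)^n\le2^{-13\log^2g}$. Thus $\tau(T)\le1/4+o(1)$, contradicting Lemma~\ref{lem:count}.
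\end{proof}

\subsection{Putting the Vote into a Short Message}

Proposition~\ref{prop:main} bounds the number of examples that the voters need. Naming the voters could still take more than $\log m$ bits. We will see that either few voters suffice, or the sample is varied enough that their names can be conveyed by the choice of a few more examples.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The two alternatives are incompatible for large $m$. Suppose that (a) fails at $m=g$, and let $s=\max(1,k_\cH(g))$. Then $g,s$ satisfy the hypothesis of Lemma~\ref{lem:tournament}. Fix a scheme $(\kappa,\rho)$ of size at most $s$ for samples of length at most $g$.

Let $\cB$ consist of the pairs $\beta=((i_1,\dots,i_l),b)$, where $l\le s$, each $i_j\in[s]$, and $b$ is a string of at most $s$ bits. Then $|\cB|\le(s+1)^s2^{s+1}\le2^{2\log^2g}$. For an $s$-tuple $\sigma$ of examples, put
\[
h_{\sigma,\beta}=\rho((\sigma_{i_1},\dots,\sigma_{i_l}),b).
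\]

Now consider a realizable sample, and let $m$ be its length rounded up to a power of two. The compressor sends $\log m$ in a header of $O(\log\log m)$ bits. If $m$ is below a suitable constant, it retains the whole sample. Otherwise, let $S$ be the set of examples in the sample, and let $\Err(\sigma,\beta)$ be the set of those that $h_{\sigma,\beta}$ mislabels. Every member of $S^g$ is realizable, so the correctness of $(\kappa,\rho)$ gives (L). Take $K$ and $\pi$ from Proposition~\ref{prop:main}, and retain $K$.

From $K$, the reconstructor can list the hypotheses $h_{\sigma,\beta}$ as $h_1,\dots,h_p$, where $p=(3t)^s|\cB|$. Note that $\log p=O(\log\log m)$. Define the \emph{type} of an example $(x,y)$ to be
\[
(\ind[h_i(x)\ne y])_{i\in[p]}\in\{0,1\}^p,
\]
and let $Q\le m$ be the number of types in $S$. Draw $\ell$ hypotheses independently from $\pi$. By Hoeffding's inequality, at least half of them err on a given type in $S$ with probability at most $e^{-\ell/18}$. Hence, whenever $\ell\ge18\log(2Q)$, some list of $\ell$ indices in $[p]$ has a strict majority for the correct label on every example of $S$. It remains to transmit such a list. Let $u=\lceil\sqrt{\log m}\rceil$, and use one bit to distinguish two cases.

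If $Q<2^u$, send a list of $18(u+1)$ indices as a bit string. This takes $O(\sqrt{\log m}\log\log m)$ bits.

If $Q\ge2^u$, take a list of $18\log(2m)$ indices, and write it as a string of $L=18\log(2m)\lceil\log p\rceil$ bits. Put $w=\lceil4L/u\rceil=O(\sqrt{\log m}\log\log m)$. We claim that the $w$-subsets of $\{0,1\}^p$ can be colored by $L$-bit strings so that every set of $2^u$ types contains subsets of all colors. Indeed, for large $m$ we have $w\le2^{u/2}$, and so $\binom{2^u}{w}\ge2^{uw/2}\ge2^{2L}$. A uniformly random coloring therefore fails with probability at most
\[
2^{p2^u}\cdot2^L\cdot\exp(-2^L)<1,
\]
where we used $2^L\ge m$ and $p2^u+L=m^{o(1)}$. Fix such a coloring in advance for each $m$. The compressor retains, after $K$, a further $w$ examples whose set of types has the desired string as its color. The reconstructor computes their types from $K$, and reads off the list.

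In both cases the reconstructor outputs the majority vote of the listed hypotheses, with an arbitrary label where there is no majority. The size is $3t+O(\sqrt{\log m}\log\log m)=O(\log m/\log\log m)$.
\end{proof}

\section{Intermediate Rates via Hat Guessing}\label{sec:hats}

\subsection{A Class Whose Rate Can Be Computed Exactly}

Our classes are modeled on hat guessing games \cite{BHKL08}. Each vertex of an oriented graph has a hat bearing a natural number. A point of the domain names a vertex $v$ and displays all hats except those of $v$ and its out-neighbors. Its label is the hat of $v$. This describes a partial class, which we complete by giving each concept a private label, as in \cite{Pab24}.

Formally, let $\cD$ be a countable nonempty family of nonempty oriented graphs. The domain consists of the triples $(D,v,w)$, where $D\in\cD$, $v\in V(D)$, and $w$ assigns a natural number to each vertex outside $\{v\}\cup N^+(v)$. For $D\in\cD$ and $u\in\mathbb N^{V(D)}$, define
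\[
h_{D,u}(D',v,w)=\begin{cases}u_v&\text{if $D'=D$ and $w$ is a restriction of $u$,}\\ \bot_{D,u}&\text{otherwise,}\end{cases}
\]
where the $\bot_{D,u}$ are distinct labels outside $\mathbb N$. Let $\cH(\cD)$ be the class of all the $h_{D,u}$. Its domain and label space are countable.

\begin{lemma}\label{lem:hat}
The class $\cH(\cD)$ has DS dimension $1$, and for every $m\ge1$,
\[
k_{\cH(\cD)}(m)=\max\{\gamma(D[G]):D\in\cD,\ G\subseteq V(D),\ |G|\le m\}.
\]
\end{lemma}
\begin{proof}
Every point receives at least two labels, so the dimension is at least $1$. Suppose that a set of patterns DS-shatters two points. A private label determines its concept, so a pattern with a private label in one coordinate has no neighbor in the other. Thus all the patterns lie in $\mathbb N^2$, and the points are $(D,v,w)$ and $(D,v',w')$ for a common $D$. If $v=v'$, the two coordinates are equal in every pattern, so there are no neighbors. Otherwise, since $D$ is oriented, we may assume $v'\notin N^+(v)$. Then the second coordinate equals $w(v')$ in every pattern, which is again a contradiction.

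For the upper bound on the rate, if the sample contains a private label, retain that example, which identifies the concept. Otherwise, the sample consists of the examples associated with some $(D,u)$ and some vertex set $G$. Retain the examples at $\gamma(D[G])$ vertices of $G$ that have no common out-neighbor in $G$. For every $v\in G$, some retained vertex has no arc to $v$. Its example reveals $u_v$, either as the label or as a displayed hat. The reconstructor outputs this value on all points that name $v$.

For the lower bound, suppose that $D[G]$ is $k$-closed, and consider any scheme. Draw $u$ uniformly from $[L]^{V(D)}$, and take the sample with one example at each vertex of $G$. Fix a sequence of at most $k$ vertices of $G$ and a string of at most $k$ bits. Let $v\in G$ be a common out-neighbor of these vertices. Their examples do not depend on $u_v$, and neither does the unlabeled sample point at $v$. So the hypothesis reconstructed from this message labels that point correctly with probability at most $1/L$. The number of choices of vertices and bits does not depend on $L$. For large $L$, a union bound gives a sample on which every message of size at most $k$ fails.
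\end{proof}

\subsection{Forbidding Short Cycles}

Highly closed digraphs with no short cycles were first constructed by Anbalagan et al.\ \cite{AHL15}, using additive number theory. We need bounds on their size in both directions. The first is similar to a bound on the girth of $2$-closed digraphs in \cite[Theorem 4]{KS16}.

\begin{lemma}\label{lem:power}
If $D$ has $n\ge1$ vertices and no cycle of length at most $2j$, then $\gamma(D)\le\lceil(\log(n+1))^{1/j}\rceil$.
\end{lemma}
\begin{proof}
Every oriented graph on $n$ vertices has a vertex of out-degree at most $(n-1)/2$. By \eqref{eq:greedy} and induction, it has $\gamma\le\log(n+1)$.

Let $D^j$ have an arc from $v$ to $v'$ whenever $D$ has a walk of length exactly $j$ from $v$ to $v'$. By assumption, $D^j$ is oriented. If $D$ is $q$-closed, then $D^j$ is $q^j$-closed: split a set into groups of size at most $q$, replace each group by a common out-neighbor, and do this $j$ times. Hence $q^j<\log(n+1)$.
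\end{proof}

The next construction is a multilevel version of the bounded labeling scheme of Alon et al.\ \cite{AAD15}, which is essentially the case $r=2$.

\begin{lemma}\label{lem:labels}
For all $k\ge1$ and $r\ge2$, there is a $k$-closed oriented graph $B_{k,r}$ with no cycle of length at most $r$ and with $\log|V(B_{k,r})|\le2r(k+1)^{r-1}\log(k+1)$.
\end{lemma}
\begin{proof}
Let $q=(k+1)^r$. The vertices are the chains $\emptyset\ne A_1\subseteq\dots\subseteq A_r\subseteq[q]$ with $|A_i|\le(k+1)^{i-1}$. Listing the elements of each $A_i$, with repetitions, shows that there are at most $q^{2(k+1)^{r-1}}$ vertices. Put an arc from $A$ to $A'$ if
\[
A_i\subseteq A'_{i+1}\text{ for all }i<r,\qquad\text{and}\qquad A'_1\cap A_r=\emptyset.
\]
Suppose that $A^1\to\dots\to A^l\to A^1$ with $1\le l\le r$. Then $A^1_1\subseteq A^l_l\subseteq A^l_r$, which contradicts the last arc.

Given at most $k$ vertices, choose $a\in[q]$ outside all their sets $A_r$. Set $A'_1=\{a\}$, and let $A'_{i+1}$ be the union of $\{a\}$ with their sets $A_i$. Then $|A'_{i+1}|\le1+k(k+1)^{i-1}\le(k+1)^i$. So $A'$ is a vertex, and it is a common out-neighbor.
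\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\cH_r=\cH(\cD)$, where $\cD$ contains a copy of every nonempty oriented graph with no cycle of length at most $r$. By Lemma~\ref{lem:hat}, the upper bound follows from Lemma~\ref{lem:power} and the lower bound from Lemma~\ref{lem:labels}. For $r=2$, Lemma~\ref{lem:tournament} improves the lower bound to $\log m-2\log\log m-7$.
\end{proof}

\subsection{Tuning the Rate}

To obtain a prescribed rate, we need a $k$-closed graph whose induced subgraphs all have $\gamma$ at most proportional to the logarithm of their size. We get it by blowing up $B_{k,r}$ and deleting arcs at random. Sparsity then controls the large subgraphs, and the absence of short cycles controls the small ones.

\begin{lemma}\label{lem:sparse}
For all sufficiently large $k$ and every integer $x\ge k^{3\log\log k}$, there is a $k$-closed oriented graph $D$ on at most $2^{4x}$ vertices such that every nonempty vertex set $G$ satisfies
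\[
\gamma(D[G])\le3+\frac{4k\log|G|}{x}.
\]
\end{lemma}
\begin{proof}
Let $j=\lceil\log\log(16k+1)\rceil$. For large $k$, we have $x\ge8k$, and $B=B_{k,2j}$ has at most $2^x$ vertices. Replace each vertex of $B$ by $2^{3x}$ copies. For each arc $(v,v')$ of $B$, include each arc from a copy of $v$ to a copy of $v'$ independently with probability $p=2^{-x/k}$. The resulting graph $D$ has no cycle of length at most $2j$.

Fix a nonempty set of at most $k$ vertices of $D$. Its image in $B$ has a common out-neighbor. The copies of that vertex are common out-neighbors in $D$ independently, each with probability at least $p^k=2^{-x}$. Hence $D$ fails to be $k$-closed with probability at most $2^{4xk}\exp(-2^{2x})<1/2$.

Next put $d(n)=\max(16k,p^{1/4}n)$, and note that $enp/d(n)\le ep^{3/4}\le p^{1/2}$. A fixed set of $n$ vertices spans at least $a=\lceil nd(n)\rceil$ arcs with probability at most
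\[
\binom{n^2}{a}p^a\le\Big(\frac{enp}{d(n)}\Big)^a\le p^{a/2}\le2^{-8xn}.
\]
Summing over all nonempty sets gives at most $\sum_{n\ge1}2^{-4xn}<1/2$. We can therefore fix a $k$-closed $D$ in which every set of $n\ge1$ vertices contains a vertex with at most $d(n)$ out-neighbors in the set.

Starting from $G$, apply \eqref{eq:greedy} repeatedly with such a vertex. After at most $\lceil4k\log|G|/x\rceil$ steps, at most $16k$ vertices remain. By Lemma~\ref{lem:power} and the choice of $j$, the remaining graph has $\gamma\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(2)]
If $\varphi$ is bounded, let $\cD$ consist of the graph with one vertex. Otherwise, let $x_k$ be the least positive integer with $\varphi(x_k)\ge k$. For large $k$, the growth assumption gives $x_k\ge k^{3\log\log x_k}\ge k^{3\log\log k}$. For all such $k$, let $D_k$ be the graph of Lemma~\ref{lem:sparse} with $x=x_k$. Let $\cD$ be the family of these graphs, and put $\cH=\cH(\cD)$. We compute its rate by Lemma~\ref{lem:hat}.

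For the lower bound, let $m$ be large, $x=\lfloor\frac14\log m\rfloor$ and $k=\lfloor\varphi(x)\rfloor$. Then $x_k\le x$, so $D_k$ has at most $m$ vertices. By admissibility,
\[
k_\cH(m)\ge k+1>\varphi(x)\ge\varphi(\log m)/5.
\]

For the upper bound, single vertices have $\gamma=1$, so let $G\subseteq V(D_k)$ with $2\le|G|\le m$. Put $y=\log|G|\le4x_k$. If $y\le x_k$, then $ky/x_k\le y\varphi(x_k)/x_k\le\varphi(y)$. If $y>x_k$, then $ky/x_k\le4k\le4\varphi(y)$. In both cases $\gamma(D[G])\le3+16\varphi(\log m)$.
\end{proof}

Part (1) of Theorem~\ref{thm:slow} is a standard boosting argument, which we give in Appendix~\ref{app:necessary}.

\section{Discussion}\label{sec:discussion}

\subsection{What One Sample Size Reveals}

By Theorem~\ref{thm:gap}, a class has rate $o(\log m)$ if and only if $k_\cH(g)<\log g-2\log\log g-8$ for some $g\ge2$. The constant in alternative (b) depends only on this $g$, although our proof makes it very large. The proof uses nothing about $\cH$ except that sequences of examples from a realizable sample are realizable. It therefore applies unchanged to the partial concept classes of \cite{AHHM21}.

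Compression to one example at a fixed sample size, however large, does not imply bounded compression. Indeed, $k_{\cH_r}(m)=1$ for all $m\le r$, because any $r$ vertices induce an acyclic graph, which has a sink. Yet $k_{\cH_r}$ is unbounded.

\subsection{The Width of the Gap}

Every oriented graph on $n$ vertices with no directed triangle has a vertex of out-degree at most $\frac{3-\sqrt5}{2}n$ \cite{CH78}. By \eqref{eq:greedy}, this gives $k_{\cH_3}(m)\le0.73\log m+1$. So $\cH_3$ satisfies alternative (b), while its rate is $\Omega(\sqrt{\log m/\log\log m})$ by Theorem~\ref{thm:poly}. The best possible bound in (b) thus lies between $\sqrt{\log m/\log\log m}$ and $\log m/\log\log m$. Our argument stops at the latter because the truncation level $M$ is exponential in $J$, whereas the error in Lemma~\ref{lem:kernel}(ii) is only polynomially small in $t$.

\begin{openproblem}
Does $k_\cH(m)=o(\log m)$ imply $k_\cH(m)=O((\log m)^{1-\delta})$ for some $\delta=\delta(\cH)>0$? For which $\alpha\in(0,1)$ is there a class with rate $(\log m)^{\alpha+o(1)}$?
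\end{openproblem}

\appendix
\section{Proof of Theorem~\ref{thm:slow}(1)}\label{app:necessary}

Let $\cH$ have finite DS dimension, and put $f(m)=1+k_\cH(m)$. By \cite{Pab26a}, $f(m)=O(\log m)$. We claim that for some $C\ge1$,
\begin{equation}\label{eq:concave}
f(m)\le Cf(g)\frac{\log m}{\log g}\qquad\text{whenever }2\le g\le m.
\end{equation}
For bounded $g$ this follows from $f(m)=O(\log m)$. So let $g$ be large, and fix a scheme of size $s=k_\cH(g)=O(\log g)$ for samples of length at most $g$.

Let $S$ be a nonempty realizable sample of length at most $m$, and let $\nu$ be any distribution on its examples. Following \cite{LW86}, draw $g$ examples independently from $\nu$. A message is specified by at most $s$ positions and at most $s$ bits, and its hypothesis is independent of the other draws. The probability that some message gives a hypothesis that is correct on all the draws but has $\nu$-error above $g^{-1/2}$ is therefore at most
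\[
(g+1)^s2^{s+1}(1-g^{-1/2})^{g-s}<1.
\]
Some message is always correct on all the draws, so some message from $S$ has $\nu$-error at most $g^{-1/2}$.

By the minimax theorem, there is a distribution on messages that mislabels each example of $S$ with probability at most $g^{-1/2}$. Draw $\ell=\lfloor8\log m/\log g\rfloor+1$ messages from it. At least half of them err on a fixed example with probability at most $2^\ell g^{-\ell/4}\le g^{-\ell/8}<1/m$. Hence some $\ell$ messages have a majority vote that is correct on all of $S$. Concatenating them, with their lengths written in unary, gives size $O((s+1)\ell)$. This proves \eqref{eq:concave}.

Finally, define
\[
\varphi(x)=\inf_{g\ge2}f(g)\max(1,x/\log g).
\]
This is an infimum of admissible functions, so it is admissible. Taking $g=m$ gives $\varphi(\log m)\le f(m)$. Using \eqref{eq:concave} for $g\le m$, and the monotonicity of $f$ for $g>m$, gives $\varphi(\log m)\ge f(m)/C$. \qed

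\end{document}
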